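# Thin and Thick Sample Regions in the Central Limit Theorem for Mixing Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The central limit theorem (CLT) of Jenish and Prucha (2009) for α-mixing random fields holds on sample regions of any shape. It requires the dependence between one site and all sites beyond distance $r$ to be $O(r^{-\gamma})$ with $\gamma>d$. This paper retains their other assumptions and shows that for $\gamma<d$ the outcome depends on the shape of the region. On regions that are thin, in an explicit sense, their CLT survives. On regions that are thick, which include cubes when $\gamma>d/2$, sums of stationary ergodic fields are asymptotically normal, but the variance of the limit can be strictly smaller than the limit of the variances. For boxes whose sides grow at least as a fixed power of the volume, these conditions are exact. If no subsequence of the boxes is thin or thick, some stationary ergodic field of triplewise independent signs satisfies the assumptions and has a non-normal limit along a subsequence.

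## 1 Introduction

Spatial data are collected on regions of many shapes, and a useful limit theory has to say which shapes it covers. Bolthausen's (1982) CLT for stationary random fields on $\mathbb Z^d$ asks that the boundary of the region be negligible relative to its volume. Jenish and Prucha (2009), hereafter JP, place no restriction on the regions. They also allow for irregular lattices, nonstationarity and triangular arrays.

Both theorems use two kinds of mixing conditions. The first involves at most four sites at a time. The second bounds the dependence between one site and everything beyond distance $r$. In JP this bound is $O(r^{-\gamma})$ with $\gamma>d$. We ask how far $\gamma$ can be lowered for a *given* sequence of regions, the other assumptions being held fixed.

We prove two CLTs, for what we call thin and thick regions. We then construct fields showing that, for boxes with polynomially growing sides, neither condition can be relaxed. The answer is not monotone in the elongation of the region. For example, take $d=2$, $\gamma=3/2$, and a stationary ergodic field observed on $n\times n^\kappa$ rectangles. The sum divided by its standard deviation behaves as follows.

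| Shape | Behavior |
|---|---|
| $1\le\kappa<2$ | always a normal limit, whose variance may be less than 1 |
| $2\le\kappa<7/2$ | non-normal subsequential limits occur |
| $\kappa\ge7/2$ | always a standard normal limit |

In particular, the freedom to use arbitrary regions ends exactly at $\gamma=d$. On cubes, by contrast, stationary ergodic fields have normal limits for every $\gamma>d/2$, and this fails at $\gamma=d/2$.

Section 2 gives the definitions. Section 3 states the two CLTs and compares them with earlier results. Section 4 contains the counterexamples and the resulting criteria for boxes. Proofs are collected in the appendices.

## 2 Mixing Coefficients and Sample Regions

We use the maximum norm on $\mathbb R^d$. Let $D\subset\mathbb R^d$ be a countable set whose points are at mutual distance at least 1. Let $D_n\subset D$ be finite, with $|D_n|\to\infty$. For an array $\{Z_{i,n};\,i\in D_n\}$ of zero-mean real random variables, put
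$$S_n=\sum_{i\in D_n}Z_{i,n},\qquad \sigma_n^2=\operatorname{Var}S_n .$$

For $r>0$, let $\bar\alpha_{k,l}(r)$ be the supremum of $|P(E\cap F)-P(E)P(F)|$ over all $n$ and all events $E\in\sigma(Z_{i,n};i\in U)$, $F\in\sigma(Z_{i,n};i\in V)$. Here $U,V\subset D_n$ are at distance at least $r$, with $|U|\le k$ and $|V|\le l$.

A *stationary field* means a strictly stationary field $\{Z_i\}$ on $D=\mathbb Z^d$, with $Z_{i,n}=Z_i$. For such a field, $U$ and $V$ range over subsets of $\mathbb Z^d$. Point masses count as normal laws.

Let $N_n(r)$ be the largest number of points of $D_n$ in a closed ball of radius $r$. For $A\subset\mathbb Z^d$, let $\partial A$ be the set of $i\in A$ such that $i\pm e_j\notin A$ for some sign and some coordinate vector $e_j$.

**Definition 1.** Fix $\gamma>0$ and put $R_n=|D_n|^{1/(2\gamma)}$. The sequence $\{D_n\}$ is

(a) *thin* if
$$N_n(R_n)=o(|D_n|)\quad\text{and}\quad \sup_{1\le r\le R_n}r^{-d}N_n(r)^3=O(|D_n|);$$

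(b) *thick* if $D_n\subset\mathbb Z^d$ and
$$R_n|\partial D_n|=o(|D_n|).$$

The radius $R_n$ is the distance at which $r^{-\gamma}$ falls to $|D_n|^{-1/2}$. Since $N_n(r)=O(r^d)$, every sequence is thin when $\gamma\ge d$. For sites along a road in the plane, with $N_n(r)=O(r)$, thinness holds as soon as $\gamma>1/2$.

The isoperimetric inequality $|\partial A|\ge|A|^{1-1/d}$ shows that thick sequences exist only if $\gamma>d/2$. In that case growing cubes are thick.

## 3 Central Limit Theorems

Let $Q^{(c)}_{i,n}(u)=\inf\{t:P(|Z_{i,n}|\mathbf 1(|Z_{i,n}|>c)>t)\le u\}$. Let $\alpha_{\rm inv}(u)$ be the largest integer $m\ge0$ with $\bar\alpha_{1,1}(m)>u$, where $\bar\alpha_{1,1}(0)=1$.

**Assumption 1 (Moments).**
$$\lim_{c\to\infty}\sup_{n}\sup_{i\in D_n}\int_0^1\big(1+\alpha_{\rm inv}(u)^d\big)\,Q^{(c)}_{i,n}(u)^2\,du=0 .$$

**Assumption 2 (Four sites).** $\sum_{m\ge1}m^{d-1}\bar\alpha_{k,l}(m)<\infty$ for $k+l\le4$.

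**Assumption 3 (One site against the rest).** $\bar\alpha_{1,\infty}(r)=O(r^{-\gamma})$, with $\gamma$ as in Definition 1.

**Assumption 4 (Variance).** $\liminf_n\sigma_n^2/|D_n|>0$.

Assumption 1 is automatic for uniformly bounded variables. JP's Assumptions 2, 3(a), 3(b) and 5 imply our Assumptions 1, 2 and 4 for the array divided by their scaling constant $M_n$, so trending moments are covered. Their Assumption 3(c) is our Assumption 3 with $\gamma>d$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\{D_n\}$ is thin. Then every weak limit point of $|D_n|^{-1/2}S_n$ is normal. If Assumption 4 also holds, then $\sigma_n^{-1}S_n\Rightarrow N(0,1)$.*

**Theorem 2.** *Let $\{Z_i\}$ be a stationary ergodic field satisfying Assumptions 1 and 3, and Assumption 2 for $k=l=1$. There is a constant $\tau\ge0$ such that, for every thick sequence $\{D_n\}$,*
$$|D_n|^{-1/2}S_n\Rightarrow N(0,\tau^2).$$

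Fatou's lemma gives $\tau^2\le\liminf\sigma_n^2/|D_n|$, and Section 4 shows that the inequality can be strict. Thus $S_n^2/|D_n|$ need not be uniformly integrable, and Theorem 2 cannot be proved by the usual $L_2$ martingale approximation. Its proof follows the part of the variance of a sum over a cube of side $m$ that is carried by values of size $o(m^\gamma)$. This part is almost nondecreasing in $m$. We build a martingale at a scale where it is nearly maximal, and maximality forces the remainder to be small in $L_1$.

For comparison, Bolthausen (1982) and Guyon (1995) require $\bar\alpha_{1,\infty}(r)=o(r^{-d})$. Dedecker's (1998) theorem for bounded stationary ergodic fields needs no four-site condition, but its mixing version requires $\sum m^{d-1}\bar\alpha_{1,\infty}(m)<\infty$. Later CLTs use other measures of dependence; see Bradley and Tone (2017), Curato, Stelzer and Ströh (2022), and Pan and Pan (2024).

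Theorem 1 is a fairly direct blocking argument, and its interest is that its geometric condition turns out to be exact. The closest relative of Theorem 2 known to us is Gordin's $L_1$ CLT for sequences; see Esseen and Janson (1985). There too the limit variance need not be the limit of the variances. That theorem assumes a convergent series of conditional expectations, which for bounded sequences follows from Assumption 3 when $\gamma>1$. Theorem 2 halves this exponent and applies in every dimension.

## 4 Counterexamples and Exact Criteria for Boxes

A *sign field* will mean a stationary ergodic field in which the variables at any three distinct sites are independent and uniform on $\{-1,1\}$. A sign field has $\sigma_n^2=|D_n|$ on every region, so it satisfies Assumptions 1 and 4.

**Assumption 5 (Boxes).** Each $D_n$ is a product of $d$ intervals of integers, all of length at least $|D_n|^\delta$, for some fixed $\delta>0$.

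**Theorem 3.** *Let $0<\gamma<d$.*

(a) *There are a sign field satisfying Assumptions 2 and 3 and a constant $0<\tau<1$ such that $\sigma_n^{-1}S_n\Rightarrow N(0,\tau^2)$ for every thick sequence of regions.*

(b) *Suppose $\{D_n\}$ satisfies Assumption 5 and has no thin subsequence and no thick subsequence. Then the field in (a) can be chosen so that $\sigma_n^{-1}S_n$ converges to a non-normal law along a subsequence of $\{D_n\}$.*

By the convergence of types theorem, no other centering or scaling gives a standard normal limit in (b). The three theorems combine as follows.

**Corollary 1.** *Let $\gamma>0$ and let $\{D_n\}$ satisfy Assumption 5.*

(a) *The conclusion $\sigma_n^{-1}S_n\Rightarrow N(0,1)$ holds for all arrays satisfying Assumptions 1–4 if and only if $\{D_n\}$ is thin. The criterion is the same if only stationary ergodic fields are considered.*

(b) *All weak limit points of $|D_n|^{-1/2}S_n$ are normal, for every stationary ergodic field satisfying Assumptions 1–3, if and only if every subsequence of $\{D_n\}$ has a further subsequence that is thin or thick.*

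**Corollary 2.** *Let $d=2$ and let $D_n$ be an $n\times\lceil n^\kappa\rceil$ rectangle, $\kappa\ge1$. The two properties in Corollary 1 hold exactly in the following ranges.*

| | Property (a) | Property (b) |
|---|---|---|
| $1\le\kappa<3$ | $\gamma\ge2$ | $\gamma>(\kappa+1)/2$ |
| $\kappa\ge3$ | $\gamma\ge(\kappa+1)/(2\kappa-4)$ | $\gamma\ge(\kappa+1)/(2\kappa-4)$ |

The critical exponent for normality thus rises from 1 on squares to 2 at $\kappa=3$, and then falls towards $1/2$. Among these rectangles, only the shape $n\times n^3$ needs the classical exponent $d$ for normality.

Limits that depend on the shape of the region are known for long-range dependent and negatively dependent fields; see Puplinskaitė and Surgailis (2015) and Lahiri and Robinson (2016). There the effect comes from the covariances, whereas our fields are uncorrelated.

The idea of hiding variance in rare events that cancel over many scales goes back to the one-dimensional examples of Herrndorf (1983) and Bradley (1989). Bradley's sequence is bounded and pairwise independent and has mixing rate $O(1/r)$, so the loss of variance in Theorem 3(a) has a precedent for $d=1$. One case of Theorem 3(b) detects non-normality through a deficient higher moment, as in Bradley and Pruss (2009). We know of no earlier result that determines the admissible mixing rate as a function of the region.

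## 5 Concluding Remarks

Under JP's remaining assumptions, the shape of the sample region is irrelevant to the CLT exactly when $\gamma\ge d$. For smaller $\gamma$, a single stationary field can have a standard normal limit on one sequence of regions, a normal limit with smaller variance on a second, and a non-normal limit on a third.

Theorems 1 and 2 apply to general regions, but the converse is proved only for boxes satisfying Assumption 5. An exact criterion for regions with clusters at several widely separated scales remains open.

## A Appendix: Preliminary Results

Throughout the appendices $\nu=|D_n|$, and the index $n$ is often suppressed. We write $S(A)=\sum_{i\in A}Z_i$. The letters $C,c$ denote positive constants that may change from line to line.

We use the following martingale CLT (McLeish, 1974; Hall and Heyde, 1980, Theorem 3.2 and the remarks following it). If $\{\xi_{n,j}\}$ is a martingale difference array, $E\max_j\xi_{n,j}^2\to0$, and $\sum_j\xi_{n,j}^2$ tends in probability to a constant $v\ge0$, then $\sum_j\xi_{n,j}\Rightarrow N(0,v)$.

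**Reduction to bounded variables.** Let $S_n^{(c)}$ be the sum of the centered variables $Z_i\mathbf 1(|Z_i|\le c)$. Rio's (1993) inequality gives
$$\nu^{-1}E(S_n-S_n^{(c)})^2\le C\sup_{i,n}\int_0^1(1+\alpha_{\rm inv}^d)\,(Q^{(c)}_{i,n})^2\,du;$$
see JP, equation (B.14). The right side tends to zero as $c\to\infty$. Together with (A.2) below, this also shows that $\sigma_n^2/\nu$ is bounded. Theorem 1 therefore follows from
$$Ee^{\mathrm itS_n/\sqrt\nu}-e^{-t^2\sigma_n^2/(2\nu)}\to0\quad\text{for all }t,\tag{A.1}$$
and (A.1) passes from the truncated sums to $S_n$. Likewise, if Theorem 2 holds for the truncated fields with constants $\tau_c$, then these constants stay bounded as $c\to\infty$, and any limit point serves as $\tau$.

We may thus assume $|Z_i|\le1$ in Appendix B. The inequality $|\operatorname{Cov}(\xi,\xi')|\le4\alpha\|\xi\|_\infty\|\xi'\|_\infty$, where $\alpha$ is the mixing coefficient between $\xi$ and $\xi'$, then yields
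$$ES(A)^2\le C|A|.\tag{A.2}$$
If $\mathcal G$ is generated by sites at distance at least $r$ from $A$ and $\xi$ is $\mathcal G$-measurable, it also yields
$$|E[S(A)\xi]|\le C|A|r^{-\gamma}\|\xi\|_\infty,\qquad E\big|E(S(A)\mid\mathcal G)\big|\le C|A|r^{-\gamma}.\tag{A.3}$$

**Lemma A.1.** *Let $\mathcal P$ be a grid partition of $\mathbb Z^d$ into congruent boxes with sides at most $m$, shifted uniformly at random. For every finite $A$,*
$$E\sum_{I\in\mathcal P}\frac{|I\cap A|\,|I\setminus A|}{|I|}\le dm|\partial A| .$$
*Hence, for some shift, there is a union $A'$ of cells with $|A\triangle A'|\le2dm|\partial A|$.*

*Proof.* The left side equals $\sum_{i\in A}P(i+Y_i\notin A)$, where $i+Y_i$ is uniform on the cell containing $i$. The law of $Y_i$ does not depend on $i$. For fixed $y$ with $|y|\le m$, join $i$ to $i+y$ by a fixed pattern of at most $dm$ coordinate steps. Each step leaves $A$ for at most $|\partial A|$ values of $i$. This proves the inequality. For $A'$, take the cells more than half filled by $A$. ∎

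## B Appendix: Proofs of the CLTs

### Proof of Theorem 1

**1. Blocks.** Put $a(r)=\max_{k+l\le4}\bar\alpha_{k,l}(r)$. Fix an integer $\lambda\ge2$ and let $g=\lambda R_n$ and $m=\lambda g$. A ball of radius $2m$ is covered by a bounded number of balls of radius $R_n$. So for fixed $\lambda$,
$$N_n(m)=o(\nu),\qquad \sup_{1\le r\le2m}r^{-d}N_n(r)^3=O(\nu).\tag{B.1}$$

Take a grid of cubes of side $m$ separated by corridors of width $g$. By averaging over shifts, it can be placed so that the corridors contain at most $d\nu/\lambda$ points of $D_n$. Let $B_1,B_2,\dots$ be the nonempty intersections of the cubes with $D_n$. Put $Y_j=S(B_j)$ and $\mu_j=E(Y_j\mid Y_1,\dots,Y_{j-1})$. By (A.2) and (A.3),
$$E\Big(S_n-\sum_jY_j\Big)^2\le C\nu/\lambda,\qquad\sum_jE|\mu_j|\le C\lambda^{-\gamma}\sqrt\nu.\tag{B.2}$$
Since $g\to\infty$, Assumption 2 gives $\sum_{j\ne j'}|EY_jY_{j'}|=o(\nu)$. Hence
$$\Big|\sum_jEY_j^2-\sigma_n^2\Big|\le(C\lambda^{-1/2}+o(1))\nu.\tag{B.3}$$

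**2. Fourth Moments.** Four points with diameter $r>0$ can be split into two groups at distance at least $r/3$. Their joint cumulant is a polynomial in mixed moments, and it would vanish if the groups were independent. It is therefore at most $Ca(r/3)$ in absolute value. Grouping quadruples by diameter gives
$$\nu^{-2}\sum_jEY_j^4\le C\frac{N_n(m)}\nu+C\sum_{k\ge0:\,2^k\le m}\frac{N_n(2^{k+1})^3}{\nu}\,a(2^k/3).$$
Each term of the last sum tends to zero. By (B.1) it is bounded by a constant times $2^{kd}a(2^k/3)$, which is summable. Thus
$$\sum_jEY_j^4=o(\nu^2).\tag{B.4}$$

Cubes that are $h$ grid steps apart are at distance at least $hg$. Therefore
$$\sum_{j\ne j'}|\operatorname{Cov}(Y_j^2,Y_{j'}^2)|\le C\nu N_n(m)^3\sum_{h\ge1}h^{d-1}a(hg)\le C\nu\frac{N_n(m)^3}{g^d}\int_{g/2}^\infty r^{d-1}a(r)\,dr=o(\nu^2).\tag{B.5}$$

**3. Conclusion.** Let $\lambda=\lambda_n\to\infty$ slowly enough that the $o(\cdot)$ terms in (B.3)–(B.5) remain valid. Then $\nu^{-1}(\sum Y_j^2-\sigma_n^2)\to0$ in probability. By (B.2), the same holds with $Y_j-\mu_j$ in place of $Y_j$. By (B.4), $E\max_j(Y_j-\mu_j)^2=o(\nu)$. Apply the martingale CLT along subsequences on which $\sigma_n^2/\nu$ converges. Together with (B.2), this proves (A.1). ∎

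### Proof of Theorem 2

We may assume $\gamma>d/2$. Below, $C$ depends neither on $n$ nor on the parameter $\varepsilon$, and $o(\cdot)$ refers to $n\to\infty$ with $\varepsilon$ fixed. Intervals are intervals of integers.

**1. A Nearly Maximal Scale.** Let $\psi_J(x)=\max(-J,\min(x,J))$. We use Huber's (1964) function
$$H_J(x)=\max_{|u|\le J}(2xu-u^2)=2x\psi_J(x)-\psi_J(x)^2=\psi_J(x)^2+2J|x-\psi_J(x)| .$$
It is nondecreasing in $J$ and at most $x^2$, and $\sqrt{H_J}$ is 1-Lipschitz. Using $t+u$ as a competitor in the maximum defining $H_{2J}(x)$ gives
$$H_J(x-t)\le H_{2J}(x)-(2xt-t^2)\qquad(|t|\le J).\tag{B.6}$$

Define
$$h(m,J)=m^{-d}EH_J\big(S([0,m)^d)\big),\qquad h^*=\lim_{u\downarrow0}\limsup_{m\to\infty}h(m,um^\gamma).$$
By (A.2), $h\le C$. Fix $\varepsilon\in(0,1)$. By monotonicity in $J$, there is an integer $m\ge1/\varepsilon$ such that
$$h(m,J)\ge h^*-\varepsilon,\qquad\text{where } J=\varepsilon^2(\varepsilon m)^\gamma.\tag{B.7}$$
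For a cube $B$ of side $m$, put $\xi(B)=\psi_J(S(B))$ and $v_\varepsilon=m^{-d}E\xi(B)^2\le C$. None of these choices depends on the regions.

**2. Clusters.** Fix $\theta\in(d/(2\gamma),1)$ and define gaps
$$g_k=\big\lceil\varepsilon m\,2^{\theta(2\lfloor k/2\rfloor+1)}\big\rceil+k,\qquad k\ge0 .$$
They increase, they satisfy $\varepsilon m2^{\theta k}\le g_k\le C\varepsilon m2^{\theta k}$, and $g_{k+1}=g_k+1$ for even $k$. Starting from $m_0=m$ and $\Gamma_0=[0,m)^d$, set
$$w_k=m_k+g_k,\qquad m_{k+1}=m_k+w_k,\qquad\Gamma_{k+1}=\Gamma_k+\{0,w_k\}^d .$$
The translates of $\Gamma_l$ arising in this recursion are called *clusters of level $l$*. The $2^d$ clusters forming one cluster of the next level are *siblings*.

We have $\Gamma_k\subset[0,m_k)^d$ and $2^{-k}m_k=m+\sum_{l<k}2^{-l-1}g_l$. Hence
$$|\Gamma_k|=(2^km)^d\le m_k^d\le(1+C\varepsilon)|\Gamma_k|.\tag{B.8}$$

We claim that, summing over the level-0 clusters of $\Gamma_k$,
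$$|\Gamma_k|^{-1}\sum_B\xi(B)^2\to v_\varepsilon\quad\text{in }L_2\text{ as }k\to\infty.\tag{B.9}$$
The left side has mean $v_\varepsilon$ and variance
$$\int\prod_{l<k}\prod_{j\le d}\cos^2(w_lt_j/2)\,\pi(dt),$$
where $\pi$ is the spectral measure of the centered version of the stationary field $x\mapsto\xi(x+\Gamma_0)^2$. By ergodicity, this measure has no atom at the origin of the torus. If the product does not tend to zero at $t$, then $e^{\mathrm iw_lt_j}\to1$ for each $j$. Since $w_{l+1}=2w_l+1$ for even $l$, this forces $t$ to be the origin. Dominated convergence proves (B.9). The extra unit gap is the spacer device of Chacon (1969).

**3. The Martingale.** Let $\{D_n\}$ be thick. Choose $k=k_n\to\infty$ such that $R_n=o(m_k)$ and $m_k|\partial D_n|=o(\nu)$. The isoperimetric inequality then gives $m_k^d=o(\nu)$. Since $g_k=o(m_k)$, we can choose an integer $G\ge g_k$ with $R_n=o(G)$ and $G=o(m_k)$.

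By Lemma A.1, $D_n$ differs in $o(\nu)$ sites from a union of grid cubes of side $m_k+G$. Place a translate of $\Gamma_k$ at the lower corner of each of these cubes. Call these the *top clusters*, and let $D'$ be their union. By (B.8),
$$|D_n\triangle D'|\le(C\varepsilon+o(1))\nu.\tag{B.10}$$
Top clusters are at mutual distance at least $G$. Every cluster of level $l$ is at distance at least $g_l$ from the rest of $D'$.

List the level-0 clusters as $B_1,B_2,\dots$, so that those within any one cluster are consecutive. Let $\mathcal F_j$ be generated by the variables in $B_1\cup\dots\cup B_j$. Put
$$\xi_j=\xi(B_j),\quad\mu_j=E(\xi_j\mid\mathcal F_{j-1}),\quad\Delta_j=\xi_j-\mu_j,\quad T(I)=\sum_{B_j\subset I}\Delta_j .$$
Then $|\Delta_j|\le2J$. For a cluster $I$ of level $l$, orthogonality and Burkholder's inequality give
$$ET(I)^2\le C|I|,\qquad ET(I)^4\le CE\Big(\sum_{B_j\subset I}\Delta_j^2\Big)^2\le C2^{dl}J^2|I|.\tag{B.11}$$

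**4. Truncated Variance Persists at Larger Scales.** Let $I'$ and $I''$ be siblings of level $l$, with $I'$ listed first. Then $T(I')$ depends only on sites at distance at least $g_l$ from $I''$. For $x>0$, split $T(I')$ according to whether $|T(I')|\le x$. Apply (A.3) to the bounded part. Apply Cauchy–Schwarz, (A.2) and (B.11) to the other part. This gives
$$|E[T(I')S(I'')]|\le C|I'|\big(xg_l^{-\gamma}+2^{dl/2}J/x\big).$$
Minimizing over $x$ and using the definition of $J$, we obtain
$$|E[T(I')S(I'')]|\le C\varepsilon|I'|\,2^{-(\theta\gamma-d/2)l/2}.\tag{B.12}$$

Now let $I$ be a top cluster, and expand $E[T(I)S(I)]=\sum_{j,j'}E[\Delta_jS(B_{j'})]$. Terms with $j'<j$ vanish. Each pair $j<j'$ is separated by exactly one pair of siblings. Since $\theta\gamma>d/2$, summing (B.12) shows that these terms contribute at most $C\varepsilon|I|$ in absolute value.

For the diagonal terms, (A.3) gives $|E[\mu_jS(B_j)]|\le Cm^dJg_0^{-\gamma}\le C\varepsilon m^d$. Also $E\Delta_j^2=E\xi_j^2-E\mu_j^2$ and $2S(B_j)\xi_j-\xi_j^2=H_J(S(B_j))$. Hence, by (B.7),
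$$E\big[2S(I)T(I)-T(I)^2\big]\ge(h^*-C\varepsilon)|I|+\sum_{B_j\subset I}E\mu_j^2.\tag{B.13}$$

**5. The Remainder.** Put $K=\sqrt\nu=R_n^\gamma$. Since $K=o(m_k^\gamma)$, we have $h(m_k,2K)\le h^*+o(1)$. Compare a top cluster $I$ with the cube of side $m_k$ containing it, using (A.2), (B.8) and the Lipschitz property of $\sqrt{H_{2K}}$. The result is
$$EH_{2K}(S(I))\le(h^*+C\sqrt\varepsilon+o(1))|I|.\tag{B.14}$$

Let $t_I=\psi_K(T(I))$. By (B.11) and $2^{dk}=o(\nu)$,
$$E(T(I)-t_I)^2\le K^{-2}ET(I)^4=o(|I|),$$
uniformly in $I$. So replacing $T(I)$ by $t_I$ changes the left side of (B.13) by $o(|I|)$. Combining (B.6), (B.13) and (B.14), we get for all large $n$
$$EH_K(S(I)-t_I)+\sum_{B_j\subset I}E\mu_j^2\le C\sqrt\varepsilon\,|I|.\tag{B.15}$$

Write $S(I)-T(I)=U_I+V_I$, where $U_I=\psi_K(S(I)-t_I)+t_I-T(I)$. The last expression for $H_K$ in Step 1 and (B.15) give
$$EU_I^2\le C\sqrt\varepsilon\,|I|,\qquad E|V_I|\le C\sqrt\varepsilon\,|I|/K .$$

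Let $E_I$ denote conditional expectation given the variables in all earlier top clusters. Both $U_I$ and $V_I$ depend only on those clusters and on $I$. Since $E_IT(I)=0$,
$$S(D')-T(D')=\sum_I(U_I-E_IU_I)+\sum_I(V_I-E_IV_I)+\sum_IE_IS(I).$$
The first sum has orthogonal terms, so its $L_2$ norm is at most $C\varepsilon^{1/4}\sqrt\nu$. The second has $L_1$ norm at most $C\sqrt{\varepsilon\nu}$. By (A.3), the third has $L_1$ norm at most $C\nu G^{-\gamma}=o(\sqrt\nu)$. With (B.10), we conclude that for large $n$
$$E\Big|S_n-\sum_j\Delta_j\Big|\le C\varepsilon^{1/4}\sqrt\nu.\tag{B.16}$$

**6. Conclusion.** By (B.15), $\sum_jE\mu_j^2\le C\sqrt\varepsilon\,\nu$. Cauchy–Schwarz then gives $E|\sum\Delta_j^2-\sum\xi_j^2|\le C\varepsilon^{1/4}\nu$. Apply (B.9) to each top cluster and use (B.10). For large $n$,
$$E\Big|\nu^{-1}\sum_j\Delta_j^2-v_\varepsilon\Big|\le C\varepsilon^{1/4}.\tag{B.17}$$

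Choose $\varepsilon_q\to0$ such that $v_{\varepsilon_q}$ converges, and call the limit $\tau^2$. It does not depend on the regions. Within any subsequence, choose increasing $n_q$ so large that, for $\varepsilon=\varepsilon_q$, both (B.16) and (B.17) hold and $J\le\varepsilon_q\sqrt\nu$. The martingale CLT and (B.16) give $S_n/\sqrt\nu\Rightarrow N(0,\tau^2)$ along $n_q$. Hence the whole sequence converges. ∎

## C Appendix: Proofs of the Counterexamples and Corollaries

### C.1 A Family of Sign Fields

Start from a box consisting of one site. At each level $k=1,2,\dots$, double one of its sides, each side being doubled infinitely often. The level-$k$ box has $2^k$ sites. Let $r_k$ be its longest side.

Let $U=(U_1,\dots,U_d)$ consist of independent uniform 2-adic integers. Let $\mathcal P_k$ be the grid of translates of the level-$k$ box whose lower corners are congruent to $U$, coordinatewise, modulo the side lengths. These partitions are nested, and their joint law is translation invariant.

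Each $I\in\mathcal P_k$ consists of a lower half $I^-$ and an upper half $I^+$, both in $\mathcal P_{k-1}$. Its Haar function is $h_I=2^{-k/2}(\mathbf 1_{I^-}-\mathbf 1_{I^+})$. By telescoping,
$$\sum_{1\le l\le k}\sum_{I\in\mathcal P_l}h_I(i)h_I(j)=\mathbf 1(i=j)-2^{-k}\mathbf 1(i,j\text{ share a cell of }\mathcal P_k).\tag{C.1}$$

Given numbers $A_k\ge0$, put
$$J_k=(3\cdot2^k+A_k)^{1/2},\qquad p_k=2^k/J_k^2,\qquad\eta_k=A_kr_k^d\,2^{-3k}.$$
We shall arrange that
$$\sum_k\eta_k^{1/2}<\infty,\qquad\sum_{k:\,r_k>r}J_k^{-1}=O(r^{-\gamma}).\tag{C.2}$$

Given $U$, attach independent variables $\zeta_I$ to the cells of levels $k\ge1$. For $I\in\mathcal P_k$, let $\zeta_I=\pm p_k^{-1/2}$ with probability $p_k/2$ each, and $\zeta_I=0$ otherwise. Then $\zeta_I$ has variance 1 and fourth cumulant $A_k2^{-k}$. Set
$$X_i=\sum_I\zeta_Ih_I(i).$$
We have $|X_i|\le\Lambda:=\sum_kJ_k2^{-k}$. This is finite, because $2^k\le r_k^d$ implies $(J_k2^{-k})^2\le3\cdot2^{-k}+\eta_k$.

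Let $b=1/(1+\Lambda)$. Take independent uniform variables $u_i$ on $[-1,1]$, independent of everything else. Define $Z_i=1$ if $u_i\le bX_i$, and $Z_i=-1$ otherwise. Given $(U,\zeta)$, the $Z_i$ are independent with means $bX_i$. Finally, put
$$W_n=\sum_{i\in D_n}X_i=\sum_Ic_I\zeta_I,\qquad c_I=\sum_{i\in D_n}h_I(i).$$
By (C.1), $\sum_Ic_I^2=\nu$.

**Lemma C.1.** *Suppose (C.2) holds. Then:*

(a) *$\{Z_i\}$ is a sign field satisfying Assumptions 2 and 3.*

(b) *For any regions, $Ee^{\mathrm itS_n/\sqrt\nu}=e^{-(1-b^2)t^2/2}\,Ee^{\mathrm itbW_n/\sqrt\nu}+o(1)$.*

(c) *For thick regions, $S_n/\sqrt\nu\Rightarrow N(0,1-b^2)$.*

*Proof.* (a) Stationarity is clear. For a finite set $A$, we have $E\prod_AZ_i=b^{|A|}E\prod_AX_i$. This vanishes for $|A|=1,3$ by symmetry, and for $|A|=2$ by (C.1). So any three variables are independent and uniform.

For $|A|=4$, given $U$, only the fourth cumulants contribute. If $A$ has diameter at least $r$, then
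$$\Big|E\prod_{i\in A}Z_i\Big|\le\beta(r):=\sum_{k:\,r_k>r}A_k2^{-3k}.$$
The law of these four signs has density $1+z_1z_2z_3z_4\,E\prod_AZ_i$ with respect to the uniform law. Thus $\bar\alpha_{k,l}(r)\le\beta(r)$ for $k+l\le4$. Since $\sum_mm^{d-1}\beta(m)\le\sum_k\eta_k$, Assumption 2 holds.

Next let $V$ be at distance at least $r$ from $i$. Condition on $U$, on the $\zeta_I$ with $I\cap V\ne\emptyset$, and on the $u_j$ with $j\in V$. These determine the field on $V$. The conditional mean of $Z_i$ is $b\sum\zeta_Ih_I(i)$, summed over the cells that contain $i$ and meet $V$. Its $L_1$ norm is at most
$$\sum_{r_k>r}p_k^{1/2}2^{-k/2}=\sum_{r_k>r}J_k^{-1}.$$
This gives Assumption 3.

For ergodicity, let $f$ depend on finitely many $Z_i$, and let $f_x$ be its translates. Given $U$, omitting the levels above $k$ changes each $Z_i$ with probability at most $\sum_{l>k}J_l2^{-l}$, and leaves an $r_k$-dependent field. Hence $\operatorname{Cov}(f_x,f_y\mid U)\to0$ uniformly as $|x-y|\to\infty$. The averages of $f_x-E(f_x\mid U)$ over large cubes therefore tend to zero in $L_2$. The averages of $E(f_x\mid U)$ tend to $Ef$, because integer translations act ergodically on $d$-tuples of 2-adic integers.

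(b) Given $(U,\zeta)$, the difference $S_n-bW_n$ is a sum of independent, centered, bounded variables with total variance $\sum_{D_n}(1-b^2X_i^2)$. We have $EX_i^2=1$, and $|\operatorname{Cov}(X_i^2,X_j^2)|\le\beta(|i-j|)$ for $i\ne j$. So this variance divided by $\nu$ tends to $1-b^2$ in $L_2$. A Taylor expansion of the conditional characteristic function gives (b).

(c) Fix $\lambda>0$. By (C.1) and Lemma A.1, the levels with $r_k\le\lambda R_n$ contribute to $W_n$ a variable with second moment at most $d\lambda R_n|\partial D_n|=o(\nu)$. The other levels contribute a variable with $L_1$ norm at most
$$\nu\sum_{r_k>\lambda R_n}J_k^{-1}\le C\lambda^{-\gamma}\sqrt\nu .$$
Since $\lambda$ is arbitrary, $W_n/\sqrt\nu\to0$ in probability. Now apply (b). ∎

**Remark.** Replace $b$ by an independent variable equal to $0$ or $b$ with equal probabilities. The mixing bounds persist, and the limit in (c) becomes a mixture of two different normal laws. Applied to the field of Theorem 3(a), this shows that ergodicity cannot be omitted from Theorem 2.

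### C.2 Proof of Theorem 3

For part (a), double the sides in cyclic order and take $A_k=r_k^{2\gamma}$. Then $\eta_k\le Cr_k^{2(\gamma-d)}$ and $J_k\ge r_k^\gamma$. Each value of $r_k$ occurs $d$ times, so (C.2) holds, and Lemma C.1 applies.

For part (b), we must arrange (C.2) so that $W_n/\sqrt\nu$ has a non-normal limit point. By Lemma C.1(b), $S_n/\sqrt\nu$ then has one as well.

**1. Two Cases.** After translating, passing to a subsequence and permuting coordinates, we may take $D_n=\prod_j[0,L_j)$ with $L_1\le\dots\le L_d$. Let $\ell_j$ be the power of two in $(L_j/2,L_j]$, and put
$$V(r)=\prod_j\min(\ell_j,r).$$
For $r\ge1$, $V(r)$ and $N_n(r)$ agree up to constant factors. Also $\log V(r)$ is concave in $\log r$, and $V(1)=1$.

The ratio $|\partial D_n|/\nu$ is of order $1/\ell_1$. As there is no thick subsequence, $\ell_1\le CR_n$. The first condition of thinness is equivalent to $\ell_d/R_n\to\infty$. As there is no thin subsequence, we may pass to a subsequence on which one of the following holds.

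*Case I:* $\ell_d\le CR_n$. Here we set $s=\ell_d$.

*Case II:* $\ell_d/R_n\to\infty$, and there are powers of two $s=s_n$ with
$$\ell_1\le s\le CR_n,\qquad s^{-d}V(s)^3/\nu\to\infty.\tag{C.3}$$
We may require $s\ge\ell_1$ because $r^{-d}V(r)^3=r^{2d}$ increases on $[1,\ell_1]$. In this case $s<\ell_d$ for large $n$, and $V(s)=o(\nu)$.

**2. The Order of Doubling.** We proceed in stages. A stage starts from a cube of side $s_0$, with $s_0=1$ at first. It uses one index $n$, larger than those used before and so large that $\ell_1>s_0$. It has two parts.

- *Growth levels.* For $r=2s_0,4s_0,\dots,s$, double in turn each side $j$ with $\ell_j\ge r$. There are at most $d$ levels for each $r$, and they satisfy $r_k=r$ and $2^k\ge2^{-d}V(r)$. At the end the sides are $q_j=\min(\ell_j,s)$.
- *Closing levels.* First double side 1. We call this the critical level; its cells have $M=2V(s)$ sites. Then double sides until the box is a cube of side $2s$. All closing levels have $r_k\in\{s,2s\}$.

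We claim that, with probability at least $1/4$, at least $3^{-d}\nu/M$ critical cells satisfy
$$|c_I|\ge2^{-d-1}\sqrt M.\tag{C.4}$$

Indeed, with probability $1/4$ some upper halves of critical cells begin, in the first coordinate, at an integer in $(-\ell_1/2,0]$. For these cells $I^-$ misses $D_n$, while at least half of the first side of $I^+$ lies in $[0,L_1)$. In each direction $j\ge2$ we have $q_j\le L_j$, so at least $\max(1,L_j/q_j-2)\ge L_j/(3q_j)$ grid intervals have half or more of their points in $[0,L_j)$. The resulting cells satisfy $|I^+\cap D_n|\ge2^{-d}V(s)$, which gives (C.4). The count follows from $\prod_{j\ge2}L_j/q_j\ge\nu/M$.

In the remaining steps, $n$ runs through the indices used by the stages.

**3. Case I.** Take all $A_k=0$, so that $\eta_k=0$. We have $V(s)\ge2^{-d}\nu\ge cs^{2\gamma}$. Concavity gives $V(s^u)\ge V(s)^u$ for $0\le u\le1$. Hence $2^k\ge cr_k^{2\gamma}$ at every level. Since $J_k^2=3\cdot2^k$, (C.2) follows by summing a geometric series.

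The $\zeta_I$ are now bounded by $\sqrt3$. Their second, fourth and sixth cumulants are $1$, $0$ and $-6$. Thus $EW_n^2=\nu$ and $EW_n^8\le C\nu^4$. By (C.4) and $M\ge c\nu$,
$$EW_n^6=15\nu^3-6E\sum_Ic_I^6\le(15-c)\nu^3 .$$
Every limit point of $W_n/\sqrt\nu$ therefore has mean 0, variance 1 and sixth moment less than 15. It is not normal.

**4. Case II: The Mixing Conditions.** Take $A_k=r_k^{2\gamma}$ at growth levels and $A_k=\nu2^k/M$ at closing levels. At growth levels $J_k^{-1}\le r_k^{-\gamma}$. Over the closing levels of one stage,
$$\sum J_k^{-1}\le C\nu^{-1/2}\le Cs^{-\gamma},\qquad\sum\eta_k^{1/2}\le C\big(\nu s^d/V(s)^3\big)^{1/2}.\tag{C.5}$$
This proves the second condition in (C.2).

At growth levels $\eta_k\le C/F(r_k)$, where $F(r)=V(r)^3r^{-d-2\gamma}$. For $r\le\ell_1$ we have $F(r)=r^{2(d-\gamma)}$. So the growth levels with $r_k\le\ell_1$, taken over all stages, make a finite contribution to $\sum\eta_k^{1/2}$.

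By Assumption 5, there is $c_0>0$ with $F(\ell_1)\ge\nu^{2c_0}$ for large $n$. By (C.3), $\omega:=\min(F(s),\nu^{c_0})\to\infty$. Write $r\in[\ell_1,s]$ as $r=s^{1-u}\ell_1^u$. Concavity and $s/r\le\nu^u$ give
$$F(r)\ge F(s)^{1-u}F(\ell_1)^u\ge\omega\nu^{c_0u}\ge\omega(s/r)^{c_0}.$$
The remaining growth levels of a stage therefore contribute at most $C\omega^{-1/2}$.

This quantity and the last bound in (C.5) both tend to zero as $n\to\infty$. Choose the index of the $q$-th stage so that both are at most $2^{-q}$. Then (C.2) holds.

**5. Case II: The Tails.** At the critical level, $J_k^2=3M+\nu$. Since $M=o(\nu)$, we have $p:=p_k\sim M/\nu\to0$.

Condition on a value of $U$ in the event of Step 2, and select $G=\lceil3^{-d}\nu/M\rceil$ cells satisfying (C.4). For each of them, $c_I\zeta_I$ is zero with probability $1-p$ and is at least $2^{-d-1}\sqrt\nu$ with probability $p/2$. Fix an integer $j\ge1$. The probability that exactly $j$ of these terms are positive and the rest are zero is
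$$\binom Gj(p/2)^j(1-p)^{G-j}\to e^{-\mu}\frac{(\mu/2)^j}{j!},\qquad\mu=3^{-d}.$$

The sum of all other terms of $W_n$ is conditionally independent of these and symmetric. So every limit point $W$ of the tight sequence $W_n/\sqrt\nu$ satisfies
$$P(W\ge2^{-d-1}j)\ge\frac18\,e^{-\mu}\frac{(\mu/2)^j}{j!}\qquad\text{for all }j\ge1 .$$
This decays more slowly than any normal tail, so $W$ is not normal. ∎

### C.3 Proofs of the Corollaries

**Corollary 1.** Sufficiency follows from Theorems 1 and 2. For necessity we may assume $\gamma<d$, since otherwise every sequence is thin.

If $\{D_n\}$ is not thin, some subsequence has no thin subsequence. If that subsequence has a thick subsequence, apply Theorem 3(a). Otherwise apply Theorem 3(b). This proves (a). Necessity in (b) is Theorem 3(b). ∎

**Corollary 2.** Here $R_n$ is of order $n^{(1+\kappa)/(2\gamma)}$. So the sequence is thick exactly when $\gamma>(1+\kappa)/2$.

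The function $r^{-2}N_n(r)^3$ is of order $r^4$ for $1\le r\le n$, and of order $n^3r$ for $n\le r\le n^\kappa$. It reaches the order $n^{1+\kappa}$ at $r_*=n^{(1+\kappa)/4}$ if $\kappa\le3$, and at $r_*=n^{\kappa-2}$ if $\kappa\ge3$. In both cases $r_*=o(n^\kappa)$. So the sequence is thin exactly when $R_n=O(r_*)$.

All these quantities are powers of $n$ up to constant factors, so the same criteria apply to every subsequence. Corollary 1 gives the table. ∎
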